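# Global Convergence of Homotopy-SGD for Neural Networks with a Linear Output Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Homotopy-SGD (H-SGD) runs stochastic gradient descent on an objective that is slowly deformed from an easy problem into the target. Its convergence theory assumes that a branch of minimizers joins the two problems and that a Polyak–Łojasiewicz (PL) inequality holds along the way. We remove these assumptions for neural network regression. The homotopy multiplies the labels by a factor that grows linearly from 0 to 1. The network may be any composition of analytic operations and ReLUs that ends in a linear layer. The only other hypothesis concerns the initialization and does not involve the labels. It holds whenever the initial outputs vanish and the Jacobian has full row rank.

For almost every label vector, H-SGD with a slow schedule and a small constant step-size then converges linearly to zero loss. For smooth networks and every label vector, it reaches loss $\varepsilon$ in polynomially many steps. The results apply down to one parameter per sample and at every initialization scale, including cases where SGD from the same point provably fails. In matrix sensing, H-SGD from a vanishing initialization selects a solution of minimum nuclear norm for almost every label vector.

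## 1 Introduction

We consider the non-convex finite-sum problem

$$
\min_{w\in\mathbb R^d}\; f(w):=\frac1{2N}\sum_{j=1}^N\big(F_j(w)-y_j\big)^2, \tag{1}
$$

where $F_j(w)$ is the output of a neural network on the $j$-th input and $y_j$ is its label. Stochastic gradient descent (SGD) converges linearly on Problem 1 as long as its iterates stay in a region where a PL inequality holds. Standard proofs ensure this by making the network so wide, or its output scale so large, that the labels can be fitted near the initialization. Without such a condition, SGD can stall at a positive loss.

Gargiani et al. (2020) proposed to keep the iterates in a PL region by moving the problem along with them. Their method, H-SGD, warm-starts SGD along a family $f(\cdot,\lambda)$, $\lambda\in[0,1]$. They prove convergence to a neighborhood of a minimizer, assuming a connected branch of minimizers and a PL inequality along the whole run. They note that these assumptions cannot be verified in their higher-dimensional experiments. They leave open how to design the homotopy and how good the tracked solution is.

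The assumptions hide two difficulties. A branch of minimizers can end at a fold, where the Jacobian loses rank, or it can escape to infinity. Folds usually persist under perturbation, because the critical values of $F=(F_1,\dots,F_N)$ form hypersurfaces that a path of labels may have to cross.

Both difficulties disappear if the output layer is linear and the labels move outward along a ray. Rescaling the output layer rescales $F$ without changing the rank of its Jacobian. The critical values therefore form a *cone* of measure zero, which almost every ray misses entirely. The same rescaling gives a direction of controlled norm that follows the labels, and this prevents escape. Our contributions are the following.

1. In Section 3 we prove that H-SGD tracks the global minimum value for every label vector, in polynomial time when the network is smooth (Theorem 3.6). For almost every label vector, a PL inequality holds at every iterate and H-SGD converges linearly to an exact global minimizer (Theorem 3.8). This covers mini-batch backpropagation through ReLUs. For smooth networks we also identify the minimizer reached (Theorem 3.9).
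2. In Section 4 we give a ReLU problem on which SGD fails and H-SGD succeeds, however wide the network is. We then treat deep networks at the interpolation threshold, mean-field networks of polynomial width, and matrix sensing.

## 2 Homotopy-SGD with Growing Labels

We equip $\mathbb R^N$ with the inner product $\langle u,v\rangle=\frac1N\sum_j u_jv_j$ and $\mathbb R^d$ with the Euclidean one. Norms and adjoints $J^*$ refer to these. The homotopy map is

$$
f(w,\lambda):=\tfrac12\|F(w)-\lambda y\|^2 . \tag{2}
$$

This is the label interpolation of Gargiani et al. (2020) with source labels equal to zero. We use constant increments of $\lambda$ and one SGD step per increment, and we keep running SGD once $\lambda=1$.

> **Algorithm 1: H-SGD with growing labels**
>
> **input:** $w_0\in\mathbb R^d$, horizon $T>0$, number of homotopy iterations $n$, batch size $M$
>
> **initialization:** $\alpha\leftarrow T/n$
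>
> **for** $i=0,1,2,\dots$
>
> 1. $\lambda_i\leftarrow\min\{i/n,1\}$
> 2. draw a uniformly random set $I_i$ of $M$ indices
> 3. $w_{i+1}\leftarrow w_i-\frac{\alpha}{M}\sum_{j\in I_i}\big(F_j(w_i)-\lambda_iy_j\big)\nabla F_j(w_i)$

Gradients are computed by backpropagation, with ReLU slope $0$ at the origin. *With high probability* means with probability tending to one as $n\to\infty$, with everything else fixed.

### 2.1 Related Work

**Continuation Methods.** Gorse et al. (1997) proposed to train networks by gradually expanding the range of the targets, on the basis of experiments and informal arguments. Our homotopy is essentially theirs. Hazan et al. (2016) analyze graduated optimization under local strong convexity along the path. Homotopy training has also been analyzed for convex objectives (Chen & Hao, 2019) and for very wide two-layer networks (Yang et al., 2023). Our use of Sard's theorem follows the probability-one homotopies of Chow et al. (1978). Their solution curves may turn back in $\lambda$, which a descent method cannot follow. Lifting a path with the pseudoinverse goes back to Ważewski (1947).

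**Over-parameterization.** Suppose the singular values of the Jacobian are at least $\sigma$ on a ball of radius $\rho$ around $w_0$. Gradient methods then converge when $\|F(w_0)-y\|\lesssim\sigma\rho$ (Oymak & Soltanolkotabi, 2019; Liu et al., 2022). This inequality is enforced by taking the width or the output scale large (Chizat et al., 2019; Bombari et al., 2022). We need it only for $y=0$.

One could also fit a small multiple of $y$ and then rescale the output layer by hand, as in proofs of memory capacity (Madden & Thrampoulidis, 2024). That leaves the features almost unchanged. H-SGD instead trains all layers and may travel far outside the ball, so it needs a different argument. In the mean-field scaling, global convergence results for gradient flow are qualitative (Chizat & Bach, 2018) or, for shallow networks, need linearly independent inputs (Chen et al., 2022).

**Implicit Bias.** Li & Arora (2020) observed that a growing scale can imitate weight decay, and our Lyapunov function builds on this idea. Small explicit weight decay reduces the norm along the interpolation manifold (Lyu et al., 2024; Boursier et al., 2025). Gunasekar et al. (2017) conjectured that unregularized gradient flow on a symmetric matrix factorization, from a vanishing initialization, minimizes the nuclear norm. Li et al. (2021) gave a counterexample. We prove the corresponding statement for H-SGD on rectangular factorizations with generic labels.

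## 3 Theoretical Analysis

We first state the two assumptions (Section 3.1) and the basic tools (Section 3.2). We then study tracking (Section 3.3), linear convergence (Section 3.4) and the limit point (Section 3.5). Throughout, $B(w,R)$ denotes a closed ball.

### 3.1 Assumptions

A *program* is a finite list of nodes. Each node is an input coordinate, a real-analytic function $\mathbb R^k\to\mathbb R$ of earlier nodes, or the ReLU $\max\{z,0\}$ of an earlier node $z$.

**Assumption 3.1 (linear output layer).** The parameters split as $w=(\theta,a)$ and $F(w)=\Phi(\theta)a$, where the entries of the matrix $\Phi(\theta)$ are computed from $\theta$ by a program.

This allows any depth, weight sharing, skip connections, max-pooling, softmax attention, and layer normalization with a positive stabilizer.

A slope is *admissible* at a ReLU node if it is $1$ for a positive input, $0$ for a negative input, and in $[0,1]$ for a zero input. Let $\mathcal J(w)$ be the convex hull of the Jacobians of $F$ given by the chain rule with admissible slopes. These sets are compact, and the map $\mathcal J$ is locally bounded with closed graph. We write $J(w)\in\mathcal J(w)$ for the element used by Algorithm 1.

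**Assumption 3.2 (regular source).** There are $\sigma,\rho>0$ such that $\|F(w_0)\|\le\sigma\rho/8$ and

$$
\|J^*v\|\ge\sigma\|v\|\qquad\text{for all } v\in\mathbb R^N,\ w\in B(w_0,\rho),\ J\in\mathcal J(w).
$$

The labels do not appear in this assumption. It holds for some $\sigma,\rho$ whenever $F(w_0)=0$ and every $J\in\mathcal J(w_0)$ has rank $N$. For a fully connected ReLU network without biases, it is preserved when $w_0$ is multiplied by any positive number.

Both assumptions are in force for the rest of Section 3. With $w_0=(\theta_0,a_0)$, we set

$$
Y:=\max\Big\{\|y\|,\frac{\sigma\rho}8\Big\},\qquad
\bar\lambda:=\frac{\sigma\rho}{8Y}\le1,\qquad
K:=\frac{(\|a_0\|+\rho)^2}{\bar\lambda^3},\qquad
T_0:=\frac1{\sigma^2\bar\lambda}. \tag{3}
$$

### 3.2 Theoretical Preliminaries

Call $y\in\mathbb R^N$ *regular* if every $J\in\mathcal J(w)$ has rank $N$ whenever $F(w)=y$.

**Lemma 3.3 (no folds along a ray).**

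(a) Let $w(\cdot)$ be a Lipschitz curve. For almost every $t$, we have $\frac{d}{dt}F(w(t))=J\dot w(t)$ for all $J\in\mathcal J(w(t))$. This holds for any map computed by a program.

(b) Almost every $y$ is regular. If $y$ is regular, so is $\lambda y$ for every $\lambda>0$.

(c) Let $y$ be regular and let $B$ be a ball. There are $\mu,\delta>0$ such that $\|J^*v\|^2\ge\mu\|v\|^2$ for all $v$ and all $J\in\mathcal J(w)$, whenever $w\in B$ and $\|F(w)-\lambda y\|\le\delta$ for some $\lambda\in[\bar\lambda,1]$.

*Proof.* Given in Appendix A.

The constants in (c) depend on the ball, so we must confine the iterates by other means. Consider the continuous-time limit of Algorithm 1:

$$
\dot w(t)\in-\mathcal J(w(t))^*\,r(t),\qquad r:=F(w)-\frac tT\,y,\qquad w(0)=w_0,\qquad 0\le t\le T. \tag{4}
$$

Solutions are Lipschitz curves that satisfy (4) almost everywhere. They need not be unique. Put $\omega:=Y/(\sigma^2T)$ and

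$$
U:=\sqrt{\|r\|^2+\omega^2},\qquad V:=\frac{T^2}{2t^2}\Big(\|r\|^2+\frac{\|a\|^2}{t}\Big).
$$

For $g=(g_\theta,g_a)\in\mathcal J(w)^*r$, define

$$
\mathcal DU:=-\frac{\|g\|^2+\langle r,y\rangle/T}{U},\qquad
\mathcal DV:=-\frac{T^2}{t^2}\Big(\|g\|^2+\frac{2\langle g_a,a\rangle}{t}+\frac{3\|a\|^2}{2t^2}\Big).
$$

**Lemma 3.4 (Lyapunov functions).** Along a solution of (4), with $g=-\dot w$, we have $\dot U=\mathcal DU$ and $\dot V=\mathcal DV$ almost everywhere. Moreover, for all $g\in\mathcal J(w)^*r$,

$$
\mathcal DU\le-\sigma\|g\|+2\sigma^2\omega\le-\sigma^2(U-3\omega)\qquad\text{if }w\in B(w_0,\rho), \tag{5}
$$

$$
\mathcal DV\le-\tfrac13\|g\|^2\qquad\text{for all }w\in\mathbb R^d\text{ and }0<t\le T. \tag{6}
$$

*Proof.* Given in Appendix B.

Inequality (6) is the main tool. It holds on the whole parameter space and involves no conditioning of the Jacobian.

### 3.3 Optimality Tracking

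We use $U$ until the homotopy parameter reaches $\bar\lambda$, and $V$ afterwards. The next statement tolerates an additive error, so that it applies to the iterates as well as to the flow.

**Proposition 3.5.** Let $T\ge T_0$, $S\le T$ and $e:=\frac1{10}\min\{\rho,\omega,K/T\}$. Let $w:[0,S]\to\mathbb R^d$ be continuous with $w(0)=w_0$, and let $g(t)\in\mathcal J(w(t))^*r(t)$ be measurable. Suppose that for $0\le s\le t\le S$,

$$
\|w(t)-w(s)\|\le\int_s^t\|g\|+e,\quad
U(t)-U(s)\le\int_s^t\mathcal DU+e,\quad
V(t)-V(s)\le\int_s^t\mathcal DV+e, \tag{7}
$$

where the last inequality is required only for $s\ge\bar\lambda T$. Then, for $t\in[0,S]$:

1. $\|w(t)-w_0\|\le3\rho/4$ if $t\le\bar\lambda T$;
2. $f(w(t),t/T)\le K/T$ if $t\ge\bar\lambda T$;
3. both $\|w(t)-w_0\|$ and $\int_0^t\|g\|$ are at most $3\sqrt K$.

In particular, these bounds hold for every solution of (4).

*Proof.* Given in Appendix B.

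The loss bound tends to zero as $T$ grows, while the radius $3\sqrt K$ does not depend on $T$.

**Theorem 3.6 (tracking for every label vector).** Let $y\in\mathbb R^N$ be arbitrary.

(a) Let $T\ge T_0$. With high probability, $w_i\in B(w_0,\rho)$ for $i\le\bar\lambda n$, and

$$
w_i\in B(w_0,4\sqrt K),\qquad f(w_i,\lambda_i)\le\frac{2K}{T}\qquad\text{for }\bar\lambda n\le i\le n .
$$

(b) Suppose the program has no ReLU nodes. Let $\Gamma\ge2$ be an upper bound for $\sigma^{\pm1}$, $\rho^{\pm1}$, $\|a_0\|$ and all $|y_j|$, and for all $|F_j|$, $\|\nabla F_j\|$, $\|\nabla^2F_j\|$ on $B(w_0,4\sqrt K)$. Given $\varepsilon,p\in(0,1)$, take

$$
T=\max\{T_0,K/\varepsilon\},\qquad n\ge\Gamma^{C_0}\varepsilon^{-4}\log(6/p),
$$

where $C_0$ is an absolute constant. Then $f(w_n)\le\varepsilon$ with probability at least $1-p$.

*Proof.* Given in Appendix C.

### 3.4 Linear Convergence Rate

With ReLU nodes the loss is not smooth, and the limit point may lie on a kink. A PL inequality then does not directly give descent of the iterates. We obtain it by rescaling the network around the solution set.

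**Lemma 3.7.** Let $y$ be regular and let $B$ be a ball. There are $\delta_0,c>0$ and $C\ge1$ with the following property. Start SGD on Problem 1, with step-size $\alpha$, at a point $w$ such that $B(w,1)\subset B$ and $\|F(w)-y\|\le\delta_0$. Let $r_i$ be the residual after $i$ steps. With probability tending to one as $\alpha\to0$, uniformly in $w$, the iterates stay in $B$, their path has length at most $C\|r_0\|$, and

$$
\|r_i\|\le Ce^{-c\alpha i}\|r_0\|\qquad\text{for all }i\ge0.
$$

*Proof.* Given in Appendix D.

**Theorem 3.8 (global linear convergence).** Let $y$ be regular, as almost every label vector is. There are constants $T_*,\mu,c,C>0$ such that, for each $T\ge T_*$, Algorithm 1 satisfies the following with high probability.

(a) The PL inequality holds at every iterate:

$$
\big\|J(w_i)^*(F(w_i)-\lambda_iy)\big\|^2\ge2\mu\,f(w_i,\lambda_i)\qquad\text{for all }i\ge0.
$$

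(b) The iterates converge to a point $w_\infty$ with $F(w_\infty)=y$, and

$$
f(w_i)\le\frac CT\,e^{-c\alpha(i-n)}\qquad\text{for all }i\ge n .
$$

*Proof.* Given in Appendix E.

Part (a) is a pathwise form of the PL hypothesis of Gargiani et al. (2020). In part (b), neither $n$ nor $\alpha$ depends on the desired accuracy.

### 3.5 Quality of the Tracked Solution

For a surjective $J$, write $J^+=J^*(JJ^*)^{-1}$.

**Theorem 3.9.** Suppose the program has no ReLU nodes, $F(w_0)=0$, and $y$ is regular.

(a) The equation $\gamma'(\lambda)=J(\gamma(\lambda))^+y$ with $\gamma(0)=w_0$ has a solution for all $\lambda\ge0$, and $F(\gamma(\lambda))=\lambda y$. For every $\eta>0$ and all large enough $T$, we have $\|w_\infty-\gamma(1)\|\le\eta$ with high probability.

(b) Suppose also that $F(sw)=s^LF(w)$ for all $s>0$. Let $u(\tau)$ be the point $\gamma(1)$ obtained from the initialization $e^{-\tau}w_0$. Then $u$ is a trajectory of the gradient flow of $\frac12\|u\|^2$ on the manifold $F^{-1}(y)$. As $\tau\to\infty$, it converges to a KKT point of $\min\{\|w\|^2:F(w)=y\}$.

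*Proof.* Given in Appendix F.

## 4 Applications

We now apply the theory in three settings. All statements in this section are proved in Appendix G.

### 4.1 Toy Problem

Take the inputs $x_1=(1,-\frac12)$, $x_2=(1,0)$, $x_3=(1,\frac12)$ and the network

$$
F_j(w)=\sum_{k=1}^{2m}a_k\max\{\langle u_k,x_j\rangle,0\}.
$$

For $k\le m$, initialize $u_k=u_{k+m}=s\bar u_k$ and $a_k=-a_{k+m}=s$, where $\|\bar u_k\|\le\frac12$. Assume that no $\langle\bar u_k,x_j\rangle$ vanishes, that one neuron is active on all three inputs, and that another is active on exactly one. For independent uniform directions $\bar u_k$, this fails with probability exponentially small in $m$.

**Proposition 4.1.** For each $m$ there is $s_0>0$ such that the following holds for $0<s\le s_0$.

(a) Assumption 3.2 is satisfied, so Theorems 3.6(a) and 3.8 apply to H-SGD.

(b) Let $y$ be within $0.1$ of $(1,2,1)$ in each coordinate, and let $T>0$ be arbitrary. With probability tending to one as $\alpha\to0$, plain SGD from the same initialization has $f(w_i)\ge1/15$ for all $i\le T/\alpha$.

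Under SGD, the large initial residual switches off every neuron with a negative output weight. This is related to the early alignment studied by Boursier & Flammarion (2025). Under H-SGD the residual is never large.

### 4.2 Regression with Deep and Mean-Field Networks

Subtracting the initial output is a standard way to start from zero (Chizat et al., 2019). With it, the ability to represent labels is enough for H-SGD to fit them.

**Corollary 4.2.** Let $H:\mathbb R^d\to\mathbb R^N$ satisfy Assumption 3.1 with no ReLU nodes, and suppose its image has positive measure. For almost every $w_0$, Theorems 3.6, 3.8 and 3.9 apply to each of the models

$$
F(w,b)=H(w)-b\,H(w_0)\ \text{ from }(w_0,1),\qquad F(w,w')=H(w)-H(w')\ \text{ from }(w_0,w_0).
$$

If $H$ has ReLU nodes, Theorems 3.6(a) and 3.8 apply at every $w_0$ where no ReLU input vanishes and the Jacobian has rank $N$.

Thus $w_0$ may be drawn from any density, at any scale. Suppose the network is analytic in its input too, and that its $d$ parameter derivatives are linearly independent functions of the input at some $w$. Then the hypothesis on $H$ holds for almost every choice of $N\le d$ inputs. Grohs & Trödler (2026) establish such independence for tanh networks of any depth at non-degenerate parameters. With $N=d$, the first model fits $N$ samples using $N+1$ trainable parameters. A model with fewer than $N$ parameters fits only a null set of labels.

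In the mean-field scaling no subtraction is needed. Let

$$
F_j=\frac1m\sum_{k=1}^ma_k\tanh\langle u_k,x_j\rangle,\qquad\|x_j\|\le1,\quad|y_j|\le1 .
$$

We use the variables $w=m^{-1/2}(u_k,a_k)_k$, which gives the usual step-size $m\alpha$ on each neuron. Initialize the $u_k$ as i.i.d. copies of a random vector $u$, and the $a_k$ as independent uniform signs. Suppose that the matrix with entries

$$
\tfrac1N\,\mathbb E\big[\tanh\langle u,x_i\rangle\tanh\langle u,x_j\rangle+\tanh'\langle u,x_i\rangle\tanh'\langle u,x_j\rangle\,\langle x_i,x_j\rangle\big]
$$

has least eigenvalue $\kappa>0$.

**Corollary 4.3.** There is an absolute constant $C$ such that, if $m\ge C/(p\kappa^2)$, Assumption 3.2 holds with $K\le C\kappa^{-3}$ with probability at least $1-p$. On that event, H-SGD reaches loss $\varepsilon$ with probability at least $1-p$, using a horizon $T\le C\kappa^{-3}/\varepsilon$ and $\mathrm{poly}(m,1/\kappa,1/\varepsilon,\log(1/p))$ steps.

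We know of no comparable polynomial bound for plain SGD in this scaling with general inputs.

### 4.3 Matrix Sensing

Let $A_1,\dots,A_N\in\mathbb R^{d_1\times d_2}$ be linearly independent, and let $F_j(W)=\operatorname{tr}(A_j^\top PQ^\top)$. Here $P$ consists of the first $d_1$ rows of a square matrix $W$ of size $d_1+d_2$, and $Q$ consists of the remaining rows. Initialize $W=sI$, so that $PQ^\top=0$. Let $X_s$ be the product $PQ^\top$ at the point $\gamma(1)$, which H-SGD approaches by Theorem 3.9.

**Corollary 4.4.** For almost every $y$, the limit $\lim_{s\to0}X_s$ exists and minimizes the nuclear norm among all $X$ with $\operatorname{tr}(A_j^\top X)=y_j$ for every $j$.

No commutativity or restricted isometry property is needed. The condition on $y$ holds almost surely for any ground truth observed with noise that has a density.

## 5 Conclusions and Future Work

For networks with a linear output layer, growing the labels from zero lets SGD reach a global minimizer. A local condition at the initialization, independent of the labels, replaces assumptions along the entire path.

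Several limitations remain. The constants in Theorem 3.8 come from compactness and are not explicit, and neither is the admissible step-size for ReLU networks. The polynomial bound in Theorem 3.6 is unlikely to be sharp. The limit point is characterized only for smooth networks and regular labels. We have not run experiments, so it remains open how slow the schedule must be in practice.

## A Proof of Lemma 3.3

Part (a) is the chain rule of Bolte & Pauwels (2021), and part (b) adapts the stratification argument of Bolte et al. (2007). We include both proofs.

**(a)** Every node is Lipschitz along the curve, and a Lipschitz function has derivative zero almost everywhere on its zero set. So at almost every $t$, all nodes are differentiable and every vanishing ReLU input has derivative zero. At such a $t$, induction over the nodes shows that the chain rule gives the true derivative for any admissible slopes. The identity passes to convex combinations.

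**(b)** Fix a pattern of signs in $\{-,0,+\}$ for the ReLU inputs, and let $Z$ be the set of parameters with this pattern. Replace each ReLU by the identity if its sign is $+$, and by zero otherwise. The modified program is analytic. By induction over the nodes, it agrees with the original on $Z$, and $Z$ is exactly the set where the modified inputs have the given signs. Hence $Z$ is semianalytic. A semianalytic set is a countable union of analytic submanifolds (Bierstone & Milman, 1988).

Let $\mathcal M$ be one of these submanifolds. All nodes are smooth on $\mathcal M$, and the ReLU inputs with sign $0$ vanish identically on it. The induction in (a) therefore gives

$$
Jv=D(F|_{\mathcal M})(w)\,v\qquad\text{for all }w\in\mathcal M,\ v\in T_w\mathcal M,\ J\in\mathcal J(w).
$$

By Sard's theorem, almost every $y$ is a regular value of each of the countably many maps $F|_{\mathcal M}$, over all sign patterns. Every such $y$ is regular.

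Now let $y$ be regular, $F(\theta,a)=\lambda y$ and $J=[J_\theta,\Phi(\theta)]\in\mathcal J(\theta,a)$. Then $F(\theta,a/\lambda)=y$ and $[J_\theta/\lambda,\Phi(\theta)]\in\mathcal J(\theta,a/\lambda)$. The two matrices have the same range, so $J$ has rank $N$.

**(c)** If the claim fails, compactness and the closed graph of $\mathcal J$ give $w\in B$, $\lambda\in[\bar\lambda,1]$, $J\in\mathcal J(w)$ and a unit vector $v$ with $F(w)=\lambda y$ and $J^*v=0$. This contradicts (b). ∎

## B Proofs of Lemma 3.4 and Proposition 3.5

**Proof of Lemma 3.4.** By Lemma 3.3(a),

$$
\frac d{dt}\tfrac12\|r\|^2=-\|g\|^2-\frac{\langle r,y\rangle}T ,
$$

which gives $\dot U=\mathcal DU$. Since $g_a=\Phi(\theta)^*r$, we have

$$
\langle g_a,a\rangle=\langle r,F(w)\rangle=\|r\|^2+\frac tT\langle r,y\rangle .
$$

It follows that

$$
\frac d{dt}\frac{T^2\|r\|^2}{2t^2}=-\frac{T^2}{t^2}\Big(\|g\|^2+\frac{\langle g_a,a\rangle}t\Big),\qquad
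\frac d{dt}\frac{T^2\|a\|^2}{2t^3}=-\frac{T^2}{t^2}\Big(\frac{\langle g_a,a\rangle}t+\frac{3\|a\|^2}{2t^2}\Big).
$$

The sum is $\mathcal DV$. Inequality (6) follows from $t\le T$ and

$$
\frac{2|\langle g_a,a\rangle|}t\le\frac23\|g\|^2+\frac{3\|a\|^2}{2t^2}.
$$

On $B(w_0,\rho)$ we have $\sigma U\le\sigma\|r\|+\sigma\omega\le\|g\|+\sigma\omega$. Hence

$$
\frac{\|g\|^2}U\ge\frac{\sigma\|g\|^2}{\|g\|+\sigma\omega}\ge\sigma\|g\|-\sigma^2\omega .
$$

Also $|\langle r,y\rangle|/(TU)\le Y/T=\sigma^2\omega$. This proves the first inequality in (5). The second follows from $\|g\|\ge\sigma(U-\omega)$. ∎

**Proof of Proposition 3.5.** Write $t_1=\bar\lambda T$ and $b=\bar\lambda Y=\sigma\rho/8$. Then $\sigma^2\omega t_1=b$, and $T\ge T_0$ gives $\omega\le b$. So $U(0)\le2b$ and $e\le b/10$.

*The interval $[0,t_1]$.* As long as the curve stays in $B(w_0,\rho)$, (5) and (7) give

$$
\sigma\int_0^t\|g\|\le U(0)+2b+e\le4.1\,b .
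$$

Thus $\int_0^t\|g\|\le0.52\rho$ and $\|w(t)-w_0\|\le0.62\rho$. By continuity the curve cannot reach the boundary of the ball, which proves claim 1. Since $\rho\le\sqrt K$, we are done if $S<t_1$.

*The value at $t_1$.* Some $s\le t_1$ has $U(s)\le6\omega$. Otherwise (5) and (7) would give $U(t_1)\le2b-3b+e<0$. After the last such $s$ we have $\mathcal DU\le0$, so $\|r(t_1)\|\le U(t_1)\le6.1\,\omega$. Furthermore,

$$
\frac{\omega^2}{\bar\lambda^2}\le\frac{\omega b}{\bar\lambda^2}=\frac{b^2}{\sigma^2\bar\lambda^3T}=\frac{\rho^2}{64\bar\lambda^3T}\le\frac K{64T}.
$$

Using $\|a(t_1)\|\le\|a_0\|+\rho$, we obtain

$$
V(t_1)\le\Big(\frac{6.1^2}{128}+\frac12\Big)\frac KT\le0.8\,\frac KT .
$$

*The interval $[t_1,S]$.* By (6) and (7),

$$
V(t)+\frac13\int_{t_1}^t\|g\|^2\le0.9\,\frac KT .
$$

Claim 2 follows because $f(w(t),t/T)\le V(t)$. The Cauchy–Schwarz inequality gives $\int_{t_1}^t\|g\|\le\sqrt{2.7K}$. Hence $\int_0^t\|g\|\le2.2\sqrt K$ and $\|w(t)-w_0\|\le2.3\sqrt K$, which proves claim 3. ∎

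## C Proof of Theorem 3.6

We use a standard compactness argument for differential inclusions (Aubin & Cellina, 1984).

**Lemma C.1.** Let $\mathcal H(t,u)\subset\mathbb R^d$ be closed convex sets. For $\nu=1,2,\dots$, let

$$
u^\nu_{i+1}=u^\nu_i+\alpha_\nu(h_i^\nu+\zeta_i^\nu)\quad(0\le i<k_\nu),\qquad u_0^\nu=u_0,
$$

where $\alpha_\nu\to0$ and $\alpha_\nu k_\nu\to S$. Assume that the $h_i^\nu$ are uniformly bounded and that $\max_{k\le k_\nu}\|\alpha_\nu\sum_{i<k}\zeta_i^\nu\|\to0$. Assume also that every subsequential limit $(t,u,h)$ of triples $(\alpha_\nu i_\nu,u^\nu_{i_\nu},h^\nu_{i_\nu})$ satisfies $h\in\mathcal H(t,u)$. Then a subsequence of the interpolated iterates converges uniformly to a Lipschitz solution of $\dot u\in\mathcal H(t,u)$ on $[0,S]$.

*Proof.* Along a subsequence, the step functions $h^\nu(t)=h^\nu_{\lfloor t/\alpha_\nu\rfloor}$, extended by zero, converge weakly in $L^2$ to a bounded function $h$. The iterates then converge uniformly to $u(t)=u_0+\int_0^th$. For each $t<S$, the distance from $h^\nu(t)$ to $\mathcal H(t,u(t))$ tends to zero. By Mazur's lemma, convex combinations of tails of $(h^\nu)$ converge to $h$ almost everywhere. Convexity gives $h(t)\in\mathcal H(t,u(t))$ almost everywhere. ∎

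Write Algorithm 1 as

$$
w_{i+1}=w_i+\alpha(-g_i+\zeta_i),\qquad g_i=J(w_i)^*(F(w_i)-\lambda_iy).
$$

The $\zeta_i$ are martingale differences.

**(a)** Stop the iteration at step $n$, or earlier if it leaves $B(w_0,4\sqrt K)$. Before that time, $g_i$ and $\zeta_i$ are bounded. By Doob's inequality, all partial sums of $\alpha\zeta_i$ have norm at most $\alpha^{1/4}$ with high probability.

Take any sequence of such realizations with $n\to\infty$. By Lemma C.1, a subsequence converges uniformly to a solution of (4) on some interval $[0,S]$. That solution stays in $B(w_0,3\sqrt K)$ by Proposition 3.5. So for large $n$ in the subsequence there was no early stop, and $S=T$.

Consequently, for every $\eta>0$, with high probability there is a solution of (4) with

$$
\max_{i\le n}\|w_i-w(i\alpha)\|\le\eta . \tag{8}
$$

Taking $\eta$ small and applying Proposition 3.5 proves (a).

**(b)** Let $\Pi$ denote any quantity bounded by an absolute power of $\Gamma$. By (3), the numbers $K^{\pm1}$, $Y^{\pm1}$, $1/\bar\lambda$ and $1/T$ are at most $\Pi$. The numbers $T$, $1/\omega$ and $1/e$ are at most $\Pi/\varepsilon$.

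Let $w(t)$ interpolate the iterates linearly, with $w(i\alpha)=w_i$. Let $S$ be the first time that $\|w(t)-w_0\|=4\sqrt K$, or $T$ if this does not happen earlier. Put $g(t)=\nabla_wf(w(t),t/T)$. For $t\le S$ with $i\alpha<t<(i+1)\alpha$,

$$
\dot w=-g+\xi,\qquad\xi(t)=\zeta_i+\big(g(t)-g_i\big),\qquad\|\zeta_i\|\le\Pi,\qquad\|g(t)-g_i\|\le\Pi\alpha .
$$

The computation in Lemma 3.4 gives $\dot U=\mathcal DU+\langle\nabla_wU,\xi\rangle$, and likewise for $V$. So (7) holds once the three integrals

$$
\int_s^t\xi,\qquad\int_s^t\langle\nabla_wU,\xi\rangle,\qquad\int_s^t\langle\nabla_wV,\xi\rangle
$$

have size at most $e$, the last for $s\ge\bar\lambda T$.

We have $\nabla_wU=g/U$ and $\nabla_wV=(T/t)^2(g+(0,a)/t)$. On the relevant time ranges, both are bounded by $\Pi$ and are $(\Pi/\varepsilon)$-Lipschitz in $(w,t)$. Freeze them at the grid points and replace $\xi$ by $\zeta_i$. Each integral then differs by at most $\Pi\alpha(1+T/\varepsilon)$ from an increment of a stopped martingale with at most $n$ steps, each of size at most $\Pi\alpha$.

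A Euclidean martingale that starts at zero and has $n$ steps of size at most $\beta$ ever exceeds $x$ in norm with probability at most $2\exp(-x^2/(2n\beta^2))$ (Pinelis, 1994). Since $\alpha=T/n$, with probability at least $1-p$ all three integrals are bounded, for all $s,t$, by

$$
\Pi\Big(\frac1{n\varepsilon^3}+\frac1\varepsilon\sqrt{\frac{\log(6/p)}n}\Big).
$$

This is at most $e$ when $C_0$ is large enough. Proposition 3.5 now shows that $S=T$ and $f(w_n)\le K/T\le\varepsilon$. ∎

## D Proof of Lemma 3.7

Take $\mu$ from Lemma 3.3(c) and put $\tau=(\log8)/\mu$. Assume $\alpha\le1$, and split the run into blocks of $k=\lceil\tau/\alpha\rceil$ steps.

**A bound for every block.** Choose $G\ge1$ such that, within distance $1$ of $B$, the map $F$ is $G$-Lipschitz and every mini-batch gradient has norm at most $G\|r\|$. There we have $\|r_{i+1}\|\le(1+\alpha G^2)\|r_i\|$. Put $C_1=G(\tau+1)\exp(G^2(\tau+1))$.

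Suppose a block starts in $B$ with residual norm $\epsilon\le1/C_1$. By induction over its steps, its residuals and its path length are at most $C_1\epsilon$. Call the block *$\eta$-good* if all partial sums of $\alpha\zeta_i$ within it have norm at most $\eta\epsilon$. By Doob's inequality, it fails to be $\eta$-good with conditional probability at most $C_2\alpha/\eta^2$, where $C_2$ does not depend on $\epsilon$.

**Good blocks contract.** We claim that, if $\epsilon$, $\alpha$ and $\eta$ are small enough, an $\eta$-good block starting in $B$ ends with residual norm at most $\epsilon/4$.

Suppose not. Then there are counterexamples starting at points $w^\nu\in B$, with $\epsilon_\nu>0$ and $\epsilon_\nu,\alpha_\nu,\eta_\nu\to0$. Pass to a subsequence along which:

- $w^\nu\to\bar w$, so that $F(\bar w)=y$;
- $(F(w^\nu)-y)/\epsilon_\nu$ converges to a unit vector $\hat r_0$;
- for each ReLU input $v$, the ratio $v(w^\nu)/\epsilon_\nu$ converges to some $c_v\in[-\infty,\infty]$.

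For each node $z$ of the program computing $F$, define

$$
z^\nu(u)=\frac{z(w^\nu+\epsilon_\nu u)-z(w^\nu)}{\epsilon_\nu}.
$$

By induction over the nodes, $z^\nu$ converges locally uniformly to a function $\hat z$, as follows.

- If $z=\psi(z_1,\dots,z_q)$ is analytic, then $\hat z=\sum_l\partial_l\psi\cdot\hat z_l$, with the derivatives evaluated at the node values of $\bar w$.
- If $z=\max\{v,0\}$, then $\hat z=\max\{c_v+\hat v,0\}-\max\{c_v,0\}$. This means $\hat z=\hat v$ when $c_v=\infty$ and $\hat z=0$ when $c_v=-\infty$.

The limits form a program $\hat F$ with affine and ReLU nodes. Let $\hat{\mathcal J}$ denote its Jacobian sets. They have two properties.

First, if $u^\nu\to u$, every limit of $J(w^\nu+\epsilon_\nu u^\nu)$ lies in $\hat{\mathcal J}(u)$. Indeed, the derivatives of the analytic nodes converge. At a ReLU node, either $c_v+\hat v(u)\ne0$ and the slope is eventually the one used by $\hat F$, or every slope is admissible for $\hat F$.

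Second, $\hat{\mathcal J}(u)\subset\mathcal J(\bar w)$ for every $u$. Indeed, $v(\bar w)>0$ forces $c_v=\infty$, $v(\bar w)<0$ forces $c_v=-\infty$, and $v(\bar w)=0$ allows every slope.

Apply Lemma C.1 to the rescaled iterates $(w_i-w^\nu)/\epsilon_\nu$. By the first property, a subsequence converges on $[0,\tau]$ to a solution of

$$
\dot u\in-\hat{\mathcal J}(u)^*\hat r,\qquad\hat r=\hat r_0+\hat F(u),\qquad u(0)=0.
$$

Lemma 3.3(a) for $\hat F$ and the second property give

$$
\frac d{dt}\tfrac12\|\hat r\|^2=-\|\dot u\|^2\le-\mu\|\hat r\|^2 .
$$

Thus $\|\hat r(\tau)\|\le1/8$. But the counterexamples give $\|\hat r(\tau)\|\ge1/4$. This proves the claim.

**All blocks together.** Fix such an $\eta$, and let $\delta_0\le1/(2C_1)$ be small enough for the claim. Declare good any block that starts outside $B$ or with residual norm above $\delta_0$. Choose $\beta\in(0,1)$ with $(4C_1)^\beta\le2$.

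The probability that, for some $q\ge1$, more than $\beta q$ of the first $q$ blocks are not good is at most

$$
\sum_{q\ge1}2^q\big(C_2\alpha/\eta^2\big)^{\beta q},
$$

which tends to zero with $\alpha$. Outside this event, induction on $q$ shows that the residual norm after $q$ blocks is at most

$$
(4C_1)^{\beta q}4^{-q}\|r_0\|\le2^{-q}\|r_0\|,
$$

and that the path so far has length at most $2C_1\|r_0\|\le1$. In particular, every block starts in $B$ with residual norm at most $\delta_0$. Since $\alpha k\le\tau+1$, the lemma follows with $C=2C_1$ and $c=(\log2)/(\tau+1)$. ∎

## E Proof of Theorem 3.8

Let $B=B(w_0,4\sqrt K+1)$, which does not depend on $T$. Take $\mu,\delta$ from Lemma 3.3(c) and $\delta_0,c,C$ from Lemma 3.7. Choose $T_*\ge T_0$ such that

$$
2\sqrt{K/T_*}\le\min\{\delta_0,\delta/C\}.
$$

Let $T\ge T_*$. By Theorem 3.6(a), with high probability $B(w_n,1)\subset B$ and $\|F(w_n)-y\|\le2\sqrt{K/T}$. From step $n$ on, the algorithm is SGD on Problem 1. Lemma 3.7 gives the decay of the loss and a finite path length. This proves (b), after renaming the constants.

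For $i\le\bar\lambda n$ the iterates lie in $B(w_0,\rho)$, where Assumption 3.2 applies. All later iterates lie in $B$ and have residual norm at most $\delta$, so Lemma 3.3(c) applies. This proves (a) with the constant $\min\{\mu,\sigma^2\}$. ∎

## F Proof of Theorem 3.9

**(a)** The vector field $J^+y$ is smooth on the open set where $J$ has rank $N$. Along the maximal solution, defined on $[0,\lambda_*)$, we have $F(\gamma(\lambda))=\lambda y$. For $\lambda>0$, the vector $(0,a)/\lambda$ is a preimage of $y$ under $J$, and $J^+y$ is the shortest preimage. Hence $\|\gamma'\|\le\|\gamma\|/\lambda$.

If $\lambda_*$ were finite, Grönwall's inequality would give $\gamma$ a limit in $F^{-1}(\lambda_*y)$. The Jacobian has rank $N$ there by Lemma 3.3(b), so the solution would extend. Thus $\lambda_*=\infty$.

Now let $w(\cdot)$ solve (4). Since $U(0)=\omega$, inequality (5) gives $\|r\|\le3\omega$ up to time $\bar\lambda T$. With Proposition 3.5, we get $\sup_t\|r\|=O(T^{-1/2})$, and the path has length at most $3\sqrt K$. By Assumption 3.2 and Lemma 3.3(c), for large $T$ both this path and $\gamma([0,1])$ lie in a fixed compact set on which $J$ has rank $N$. The map $J^+$ is bounded and Lipschitz on that set.

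Because $\dot w$ lies in the range of $J^*$, we have $\dot w=J^+J\dot w=J^+(y/T+\dot r)$. Integrating the last term by parts gives

$$
w(\lambda T)=w_0+\int_0^\lambda J(w(\lambda'T))^+y\,d\lambda'+O(T^{-1/2}),
$$

uniformly in $\lambda\in[0,1]$. Grönwall's inequality yields $\|w(T)-\gamma(1)\|=O(T^{-1/2})$. With high probability, $w_n$ is arbitrarily close to $w(T)$ by (8), and $\|w_\infty-w_n\|=O(T^{-1/2})$ by Lemma 3.7. This proves (a).

**(b)** Since $J(sw)=s^{L-1}J(w)$, the path started at $sw_0$ is $\lambda\mapsto s\gamma(\lambda/s^L)$. So $u(\tau)=e^{-\tau}\gamma(e^{L\tau})$. Differentiating and using Euler's identity $J(u)u=Ly$, we find

$$
u'=-u+L\,J(u)^+y=-\big(I-J(u)^+J(u)\big)u . \tag{9}
$$

The last expression is the negative gradient of $\frac12\|u\|^2$ on the closed analytic manifold $F^{-1}(y)$. In particular, $u$ is bounded for $\tau\ge0$. A relatively compact trajectory of an analytic gradient flow converges to a critical point (Łojasiewicz, 1984), and here the critical points are the KKT points. ∎

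## G Proofs for Section 4

**Proof of Proposition 4.1.** By symmetry, $F(w_0)=0$. Suppose $J(w_0)^*v=0$. The neuron active on all inputs gives $\sum_jv_jx_j=0$, so $v$ is a multiple of $(1,-2,1)$. The neuron active on one input forces a coordinate of $v$ to vanish. Hence $v=0$, which proves (a).

For (b) we may assume $T\ge20$. A step of SGD updates each neuron by

$$
u^+=u-\alpha a z,\qquad a^+=a-\alpha\langle z,u\rangle,\qquad z=\frac1M\sum_{j\in I}r_j\mathbf 1\{\langle u,x_j\rangle>0\}\,x_j .
$$

*Signs are preserved.* Every gradient flow with fixed labels has length at most $\sqrt{Tf(w_0)}$ on $[0,T]$. The stopping argument of Appendix C therefore bounds the iterates uniformly in $\alpha$, with probability tending to one. The quantity $a^2-\|u\|^2$ starts at $3s^2/4$ or more and changes by $O(\alpha^2)$ per step. So for small $\alpha$, every output weight has $|a|\ge s/2$ up to time $T$. As the steps are $O(\alpha)$, no output weight changes sign.

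*Negative neurons die.* While all $|F_j|\le0.1$, we have $-2.2\le r_j\le-0.8$ and $\|z\|\le3$. Each neuron then grows by a factor at most $1+3\alpha$ per step. If $s_0(m)$ is small enough, it follows that all $|F_j|\le0.1$ during the first $20/\alpha$ steps. The loss exceeds $1/15$ throughout this period.

All inner products $\langle x_i,x_j\rangle$ are positive. So during this period, no preactivation $\langle u,x_j\rangle$ of a neuron with $a<0$ increases. While positive, it drops by at least $\alpha s/8$ whenever sample $j$ is drawn. It starts below $0.56s$, and each sample is drawn at least $5/\alpha$ times with probability tending to one. All negative neurons thus become inactive on all inputs, and they never move again.

*The loss stays large.* From then on, $F_j$ is the value at $x_j$ of a convex function, so $F_2\le(F_1+F_3)/2$. This gives $(r_1+r_3)/2-r_2\ge0.8$. By the Cauchy–Schwarz inequality, $f=\frac16\sum_jr_j^2\ge0.64/9>1/15$. ∎

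**Proof of Corollary 4.2.** By Sard's theorem, the Jacobian of $H$ has rank $N$ somewhere. One of its $N\times N$ minors is therefore a nonzero analytic function, and so is nonzero almost everywhere.

Both models satisfy Assumption 3.1, with output weights $(a,b)$ and $(a,a')$ respectively. Both vanish at their initial points, where their Jacobians contain that of $H$ as a block. Assumption 3.2 follows. The same reasoning applies in the ReLU case, because $\mathcal J$ is a singleton where no ReLU input vanishes. ∎

**Proof of Corollary 4.3.** Below, $c$ and $C$ are absolute constants. The block of $\nabla F_j$ belonging to neuron $k$ is

$$
m^{-1/2}\big(a_k\tanh'\langle u_k,x_j\rangle\,x_j,\ \tanh\langle u_k,x_j\rangle\big).
$$

The operator $J(w_0)J(w_0)^*$ has entries $\frac1N\langle\nabla F_i,\nabla F_j\rangle$. Its mean is the matrix defining $\kappa$, and its mean squared Frobenius distance from that matrix is at most $C/m$. Also $\mathbb E\|F(w_0)\|^2\le1/m$. Since the initial output weights are $\pm1$, we have $\|J(w)-J(w_0)\|\le C\|w-w_0\|$.

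For $m\ge C/(p\kappa^2)$, Markov's inequality now gives Assumption 3.2 with $\sigma=\sqrt\kappa/2$ and $\rho=c\sqrt\kappa$, with probability at least $1-p$. Here $\kappa\le2$ and the normalized output layer has norm $1$. So (3) gives $\bar\lambda\ge c\kappa$, $K\le C\kappa^{-3}$ and $T_0\le C\kappa^{-2}$.

On $B(w_0,4\sqrt K)$, each $F_j$ and its first two derivatives are bounded by $C(1+\max_k|a_k|)\le C(1+\sqrt{mK})$. Theorem 3.6(b) completes the proof. ∎

**Proof of Corollary 4.4.** The model is linear in $Q$ and homogeneous of degree $2$. At $W=I$, varying $P$ produces every variation of $PQ^\top$, so the Jacobian has rank $N$. Let $y$ be regular. By Theorem 3.9, the endpoints $W(\tau)$ converge to some $W_\infty$ with $F(W_\infty)=y$.

For $v\in\mathbb R^N$ we have $J(W)^*v=\Sigma(v)W$, where

$$
\Sigma(v)=\begin{pmatrix}0&Z(v)\\Z(v)^\top&0\end{pmatrix},\qquad Z(v)=\frac1N\sum_jv_jA_j .
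$$

The path $\gamma$ therefore solves a linear matrix equation started at $I$, and so it stays invertible. The same holds for $W(\tau)$. Equation (9) reads

$$
W'=(\Sigma(v(\tau))-I)W,\qquad v(\tau)=2(JJ^*)^{-1}y .
$$

Since $y$ is regular, $v(\tau)$ converges. Let $\Sigma_\infty$ and $Z_\infty$ be the corresponding limits. As $W(\tau)$ is invertible and bounded, every solution of $x'=(\Sigma(v(\tau))-I)x$ is bounded on $[0,\infty)$.

We claim that $\|Z_\infty\|_{\rm op}\le1$. Otherwise $\Sigma_\infty$ has an eigenvalue above $1$. We can then choose $\beta>0$ such that $D=\Sigma_\infty-(1+\beta)I$ is invertible and has a positive eigenvalue. For $\tau$ beyond some $\tau_0$, the matrix $E=\Sigma(v(\tau))-\Sigma_\infty$ has norm at most $1/\|D^{-1}\|$. Then

$$
(x^\top Dx)'=2\beta\,x^\top Dx+2\|Dx\|^2+2\langle Dx,Ex\rangle\ge2\beta\,x^\top Dx .
$$

A solution with $x^\top Dx>0$ at $\tau_0$ would be unbounded. This contradiction proves the claim.

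Stationarity gives $\Sigma_\infty W_\infty=W_\infty$. With $X_\infty=P_\infty Q_\infty^\top$, it follows that $\|W_\infty\|_F^2=2\operatorname{tr}(Z_\infty^\top X_\infty)$. Since $Z_\infty$ is a combination of the $A_j$, every feasible $X$ satisfies

$$
\|X\|_*\ge\operatorname{tr}(Z_\infty^\top X)=\operatorname{tr}(Z_\infty^\top X_\infty)=\tfrac12\|W_\infty\|_F^2\ge\|X_\infty\|_* .
$$

Thus $X_\infty$ has minimum nuclear norm. ∎
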